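# Minimax Forecasting with Egalitarian Committees and Revised Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su (2021) pools the forecasts of $M$ egalitarian committees and states an average regret bound of order $\sqrt{\log M/T}$, assuming that each outcome is known exactly after one or two rounds. We allow outcomes to be published on any calendar and revised any number of times. We propose a tuning-free algorithm whose cumulative regret depends only on the forecast errors and revisions pending at about $\log M$ dates. We also determine the minimax regret, up to universal constants, for every array of bounds on the errors of the data vintages. If a figure of age $a$ is within $r_a$ of its final value, the algorithm attains the minimax rate without knowing $(r_a)$. This rate is $1/T$ if and only if $\sum_{a\ge1} r_a/\sqrt a<\infty$.

*Keywords*: Forecast Combination, Data Revisions, Delayed Feedback, Minimax Regret, Egalitarian Committees

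*JEL Classification*: C22, C52, C53

## 1 Introduction

An economic outcome is seldom observed only once. Output growth first appears as a flash estimate and is then revised for years (Croushore and Stark, 2001). A decision maker who weights forecasters by their record must therefore use a record that keeps changing. Waiting for final figures wastes information, while trusting early figures may reward the wrong forecaster. Kim et al. (2026) document the second danger in electricity load forecasting.

Building on Diebold and Shin (2019), Su (2021) forms $M$ egalitarian committees and pools them by the hedge egalitarian committees algorithm (HECA). His main theorem bounds the average regret by a multiple of $\bar B_T\sqrt{\log M/T}$, where $\bar B_T$ is the largest squared error of any committee. The multiple grows with the error in an initial guess of $\bar B_T$. The flash estimate is treated as the truth and arrives after two rounds, or after one round in a companion theorem.

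Part of this result can be improved with existing tools. Squared loss admits the rate $1/T$ when its range is known (Vovk, 2001). Korotin, V'yugin, and Burnaev (2025) obtain cumulative regret $4(2\log M+1)\bar B_T$ for an unknown range and immediate feedback. Interleaving copies of their algorithm, as in Weinberger and Ordentlich (2002), handles a fixed lag $l$ at the cost of a factor $l$. Irregular delays are studied by Joulani, György, and Szepesvári (2013) and, for curved losses, by Qiu, Esposito, and Zhang (2025). In all of these papers, feedback is final once it arrives. The closest work on revised feedback is Bar-On and Mansour (2024). Their bound covers all bounded losses but never gives average regret below order $T^{-1/2}$, and they ask whether it can be improved when the feedback errors are small.

In this paper, we settle the order of the minimax regret for squared loss with revised outcomes. Theorem 1 gives a pathwise bound for an algorithm that needs no information about the horizon, the publication calendar, or the size of errors and revisions. Theorem 2 identifies the minimax regret when each vintage of each target has its own error bound. Theorem 3 treats bounds $r_a$ that depend only on the age $a$ of a figure. With $k=\lfloor\log_2M\rfloor\le T$, the minimax average regret is then of order
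$$
\frac kT\Bigg(\sum_{0\le a<T/k}\frac{r_a}{\sqrt{a+1}}\Bigg)^2,
$$
and our algorithm attains it without knowing $(r_a)$. To our knowledge, these are the first fast-rate and minimax results for combining forecasts of repeatedly revised outcomes. Su's two protocols are the special cases in which $r_a$ vanishes after one or two rounds.

Several ingredients are borrowed. Balancing regularization against accumulated excess comes from de Rooij et al. (2014) and Orseau and Hutter (2021), and clipping unexpectedly large feedback comes from Cutkosky (2019). Letting the current forecasts enter the choice of weights follows Vovk (2001) and Azoury and Warmuth (2001). Qiu, Esposito, and Zhang (2025) use penalties centered at past decisions. Our use of running extrema is inspired by the pathwise Doob inequalities of Acciaio et al. (2013), and our acceptance rule resembles greedy interval scheduling (Faigle and Nawijn, 1995). The new device is a *reserve* that can pay for a revision to any earlier target, although neither its date nor its size is known in advance.

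We write $\triangle^M$ for the probability simplex, $[s,t]$ for the integers from $s$ to $t$, and $x\wedge y$ for $\min\{x,y\}$. Logarithms are natural unless a base is shown. Throughout, $M\ge2$ and $k=\lfloor\log_2M\rfloor$, so that $\log M\le1.1k$.

Section 2 describes the data available in real time. Section 3 presents the algorithm and the general upper and lower bounds. Section 4 applies them to revisions that fade with age, and Section 5 concludes. All proofs are in the appendix.

## 2 Real-Time Data

In round $t$, the committees announce $\hat y_t=(\hat y_{t,1},\dots,\hat y_{t,M})^\top$, and the decision maker announces $p_t=\pi_t^\top\hat y_t$ with $\pi_t\in\triangle^M$. Forecasts are judged against final values $y_t\in\mathbb R$, which need not be observed during play. The average regret is
$$
R_T=\frac1T\sum_{t=1}^T(y_t-p_t)^2-\min_{c}\frac1T\sum_{t=1}^T(y_t-\hat y_{t,c})^2 .
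$$
As in Su's regret analysis, the committee forecasts are arbitrary. They may come from his ridge regressions, and the equal-weight scheme may be added as one more committee.

Information about $y_s$ arrives in *releases* $y_s^{(1)},y_s^{(2)},\dots$, finitely many per round. Release $j$ appears just after the forecast of round $\tau_{s,j}$, where $s\le\tau_{s,1}\le\tau_{s,2}\le\cdots$. Set $y_s^{(0)}=p_s$ and
$$
e_{s,j}=y_s^{(j)}-y_s^{(j-1)},\qquad I_{s,j}=[s,\tau_{s,j}].
$$
Thus $e_{s,1}$ is the decision maker's error against the first release, and $e_{s,2},e_{s,3},\dots$ are revisions. We call the release *pending* at the dates in $I_{s,j}$. The decision maker may ignore some published figures and number only those that are used.

Fix $T$ and consider the releases with $\tau_{s,j}\le T$. Let $y_s^{\rm last}$ be the last of them for target $s$, or $p_s$ if there is none. Define
$$
G_0=\sum_{s=1}^T(y_s-y_s^{\rm last})^2,\qquad
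G_j=\max_{U\subseteq[1,T],\ |U|\le k}\ \sum_{s:\,I_{s,j}\cap U\ne\emptyset}e_{s,j}^2\quad(j\ge1).
$$
The number $G_j$ is the largest total of squared $j$-th surprises pending at $k$ dates. It is a weighted analogue of the largest union of $k$ antichains in Greene and Kleitman (1976). Releases after the last forecast affect no decision, so in an analysis we may add or delete them freely.

## 3 Forecasting with Revised Data

The method has two parts. An inner algorithm chooses the weights, subject to a budget. An outer algorithm sets the budget and decides how much of each surprise to pass on.

### 3.1 Hedging with Reserves

The inner algorithm receives a budget $\Lambda_t$ at the start of round $t$, where $0\le\Lambda_1\le\Lambda_2\le\cdots$. After its forecast, it receives finitely many *charges* $(s,h,\alpha)$. Such a charge reports a surprise $h\neq0$ about a target $s\le t$, carries a share $\alpha>0$, and is pending on $[s,t]$. The inputs are *admissible* if

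- **(C1)** the shares of the charges for each target sum to at most one;
- **(C2)** for each date $v$, the sum of $h^2/\alpha$ over all charges pending at $v$ is at most $\Lambda_v$.

Let $d(x,v)=x\log(x/v)-x+v$. For $w\in\triangle^M$ and a strictly positive $\pi\in\triangle^M$, put
$$
D(w\|\pi)=\sum_c d(w_c,\pi_c),\qquad H(w)=\sum_cw_c\log(Mw_c).
$$
Let $\underline\pi_c$ and $\overline\pi_c$ be the minimum and maximum of $\pi_{u,c}$ over $u\in[s,t]$, and define
$$
\Gamma_{s,t}(w)=\sum_c\Big[d(w_c,\underline\pi_c)\mathbf 1\{w_c>\underline\pi_c\}+d(w_c,\overline\pi_c)\mathbf 1\{w_c<\overline\pi_c\}\Big].
$$
The algorithm keeps a score $A\in\mathbb R^M$ and a load $L_v$ for each date, all initially zero. Once $\pi_1,\dots,\pi_t$ have been chosen, its reserve is
$$
P(w)=\sum_{u=1}^t(\kappa_u-\kappa_{u-1})\Gamma_{u,t}(w),\qquad
\kappa_0=0,\quad \kappa_u=\min_{v\in[u,t]}(\Lambda_v-L_v). \tag{1}
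$$
Here $\kappa_u$ is the budget still available for a revision to target $u$. Before round one, $P=0$.

> **Algorithm 1 (Hedging with Reserves).** In each round $t$:
>
> 1. If $\Lambda_t=0$, use equal weights and end the round.
> 2. With $P$ as left by round $t-1$, let $F_t(w)=A^\top w+\frac83P(w)-\frac{16}3\Lambda_tH(w)$. Choose
> $$\pi_t\in\arg\max_{w\in\triangle^M}\Big\{F_t(w)-\tfrac12\sum_cw_c(\hat y_{t,c}-w^\top\hat y_t)^2\Big\}.$$
> 3. Announce $p_t=\pi_t^\top\hat y_t$. Put $z_{t,c}=\hat y_{t,c}-p_t$ and $\sigma_t^2=\sum_c\pi_{t,c}z_{t,c}^2$. Add $(\sigma_t^2-z_{t,c}^2)/2$ to each $A_c$.
> 4. For each charge $(s,h,\alpha)$, add $2hz_{s,c}-\alpha(z_{s,c}^2/4+\sigma_s^2/2)$ to each $A_c$, and add $h^2/\alpha$ to $L_v$ for every $v\in[s,t]$.

**Proposition 1.** *For admissible inputs, Algorithm 1 is well defined and*
$$
TR_T\le6k\Lambda_T+4\sum_{s=1}^Tg_s^2,
$$
*where $g_s$ is $y_s-p_s$ minus the sum of the surprises $h$ charged to target $s$ by the end of round $T$.*

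### 3.2 Vintage Egalitarian Committees Algorithm

The outer algorithm keeps one account for each release number $j$. It accepts as much of a squared surprise as the account allows and records the rest as overflow. Overflow raises the capacity of the account at later dates. We call the resulting method the *vintage egalitarian committees algorithm* (VECA).

> **Algorithm 2 (VECA).** Start with overflows $O_j=0$ and loads $K_{v,j}=0$. In each round $t$:
>
> 1. Set $\lambda_{t,j}=O_j/k$, $S_t=\sum_j\sqrt{\lambda_{t,j}}$, and $\Lambda_t=2S_t^2$. Forecast by Algorithm 1.
> 2. For each new release $(s,j)$ in turn, set
> $$b_{s,j}=e_{s,j}^2\wedge\min_{v\in[s,t]}(\lambda_{v,j}-K_{v,j}),\qquad h_{s,j}=\operatorname{sign}(e_{s,j})\sqrt{b_{s,j}}.$$
> Add $b_{s,j}$ to $K_{v,j}$ for every $v\in[s,t]$, and add $e_{s,j}^2-b_{s,j}$ to $O_j$. If $b_{s,j}>0$, pass the charge $(s,h_{s,j},\sqrt{\lambda_{s,j}}/S_s)$ to Algorithm 1.

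**Theorem 1.** *For every $T$, every release calendar, and all real forecasts, releases, and final values, VECA satisfies*
$$
R_T\le\frac{32}{T}\Big(\sum_{j\ge0}\sqrt{G_j}\Big)^2 .
$$

The inequality holds path by path, so the data and the calendar may react to earlier forecasts. The committees' own losses do not appear in it.

Suppose now that $y_s$ is announced once, without error, in time for round $s+l$. Su's Theorems 1 and 2 concern $l=2$ and $l=1$, respectively. Moving the outstanding announcements to the end of round $T$ gives $G_0=0$. Moreover, $(y_s-p_s)^2\le\bar B_T=\max_{t\le T,\,c}(y_t-\hat y_{t,c})^2$ by convexity. Theorem 1 therefore yields the following.

**Corollary 1.** *With announcement lag $l$, VECA satisfies*
$$
R_T\le\frac{32}T\max_{|U|\le k}\ \sum_{s:\,[s,s+l-1]\cap U\neq\emptyset}(y_s-p_s)^2\le\frac{32\,l\,\bar B_T\log_2M}{T},
$$
*where $s$ and the elements of $U$ range over $[1,T]$.*

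The last bound improves Su's rate and needs no initial guess, but its order is already implied by the work cited in Section 1. The first bound is finer. If one loss equals $B$ and the others are at most $b$, it gives $TR_T\le32(B+lkb)$, whereas the interleaving bound is of order $lkB$. Such episodes occur: Su reports a loss of about 249 in the second quarter of 2020, against at most about 1 in each quarter before 2020.

**Remark 1.** We do not rely on Su's bounds. His proof replaces $1/\eta_t$ by $1/\eta_T$ in front of differences of divergences that can be negative, and that step is not justified. Orabona and Pál (2018) discuss this obstacle for mirror descent with varying learning rates.

### 3.3 Minimax Regret

For $s<t$, let $y_{s|t}$ be the figure for $y_s$ available in round $t$. An *envelope* is an array $\rho=(\rho_{s,t})_{1\le s\le t\le T}$ of nonnegative numbers that is nonincreasing in $t$. Set $\rho_{s,T+1}=0$. The data *conform* to $\rho$ if
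$$
\max_c|y_s-\hat y_{s,c}|\le\rho_{s,s},\qquad |y_s-y_{s|t}|\le\rho_{s,t}\quad(s<t\le T).
$$
Let $R_T^*(\rho)$ be the infimum over forecasting rules of the worst-case expected average regret on conforming data. These rules may know $\rho$, randomize, and announce any real number.

For a nonnegative measure $\mu$ on $[1,T]$, let $\psi_s(t)=\sqrt{1\wedge\mu[s,t]}$ and $\psi_s(s-1)=0$. Define
$$
N_s(\mu)=\sum_{t=s}^T\rho_{s,t}\big(\psi_s(t)-\psi_s(t-1)\big)=\sum_{t=s}^T(\rho_{s,t}-\rho_{s,t+1})\psi_s(t), \tag{2}
$$
$$
V(\rho)=\max_{\mu[1,T]=k}\ \sum_{s=1}^TN_s(\mu)^2 .
$$
One can read $\mu$ as nature's timetable for disclosing the $k$ bits that identify the best committee. A revision is costly to the extent that information is disclosed while it is pending.

**Theorem 2.** *For all $M\ge2$, all $T$, and every envelope $\rho$,*
$$
\frac{V(\rho)}{30\,T}\le R_T^*(\rho)\le\frac{216\,V(\rho)}{T}.
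$$

The upper bound uses Algorithm 1 with inputs computed from $\rho$. Without revisions, such knowledge is worth only a constant factor.

**Corollary 2.** *Suppose that $y_s$ is announced only once, after round $\tau_s\in[s,T]$, and that $\max_c|y_s-\hat y_{s,c}|\le\beta_s$. Let*
$$
G=\max_{|U|\le k}\sum_{s:\,[s,\tau_s]\cap U\ne\emptyset}\beta_s^2 .
$$
*VECA has $R_T\le32G/T$. Every rule, even one that knows all $\tau_s$ and $\beta_s$, has worst-case expected average regret at least $G/(30T)$.*

For a general unknown envelope, we obtain a logarithmic factor.

**Proposition 2.** *Run VECA on the figures of ages $1,2,4,\dots$, that is, $y_s^{(j)}=y_{s|s+2^{j-1}}$. For every envelope $\rho$ and all conforming data, $R_T\le256(2+\log_2T)^2V(\rho)/T$.*

The next section removes this factor when the envelope depends only on age.

## 4 An Application to Revisions That Fade with Age

Let $\rho_{s,t}=r_{t-s}$, where $r_0\ge r_1\ge\cdots\ge0$. Then $r_0$ bounds the committees' errors and $r_a$ bounds the error in a figure of age $a$. We run VECA on the figures of ages $1,2,4,\dots$, stopping for target $s$ at the largest power of two not exceeding $\lceil s/k\rceil$. This schedule uses neither $T$ nor $(r_a)$.

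**Theorem 3.** *Let $T\ge k$, $n=\lceil T/k\rceil$, and $Q=\sum_{a=0}^{n-1}r_a/\sqrt{a+1}$. On all conforming data, VECA with this schedule satisfies*
$$
R_T\le\frac{3000\,kQ^2}{T}.
$$
*Conversely, $R_T^*(\rho)\ge kQ^2/(720\,T)$.*

Fix $M$ and let $T$ grow. Vanishing regret is attainable if and only if $r_a\to0$. The rate $1/T$ is attainable if and only if $\sum_ar_a/\sqrt{a+1}<\infty$, a condition reminiscent of that of Maxwell and Woodroofe (2000) for central limit theorems. Thus figures need never become exact for the fast rate to hold. Square summability is not enough, however, as the profile $r_a=1/(\sqrt{a+2}\,\log(a+2))$ shows.

For $r_a=r_0(a+1)^{-\gamma}$, Theorem 3 gives the following orders, with constants depending only on $\gamma$.

| Decay of revisions | Minimax average regret, attained by VECA |
|---|---|
| $\gamma>1/2$ | $r_0^2\,k/T$ |
| $\gamma=1/2$ | $r_0^2\,(k/T)\log^2(2T/k)$ |
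| $0<\gamma<1/2$ | $r_0^2\,(k/T)^{2\gamma}$ |

For comparison, Bar-On and Mansour (2024, Corollary 1) bound the cumulative regret by order $\sqrt{(T+\mathcal D)\log M}$. Here $\mathcal D$ sums, over rounds, the largest error in a committee's recorded cumulative loss. Under the profile above, $\mathcal D$ can be of order $T\sum_{a<T}r_a$. Their average regret bound is then of order $T^{-\gamma/2}$ for $\gamma<1$, and it is never below $T^{-1/2}$. At $\gamma=3/4$, for example, it is $T^{-3/8}$, while VECA attains $T^{-1}$. This answers their question in the case of squared loss.

## 5 Conclusion

No-regret forecasting with committees does not require final data. Theorem 2 gives the order of the unavoidable regret for every envelope of vintage errors. VECA attains that order without tuning for arbitrary announcement delays and for revisions that fade with age.

Some limitations remain. Our constants are not optimized, and the bounds are numerically weak for samples as short as Su's. We assume exact maximization in Algorithm 1 and offer no empirical evaluation. The lower bounds range over arbitrary committee forecasts, not only those produced by ridge regression. Finally, we have not determined the best possible factor in Proposition 2.

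## Appendix A: Technical Proofs

### A.1 Proof of Proposition 1

We begin with two lemmas.

**Lemma 1.** *Suppose that $\pi_s,\dots,\pi_t$ are strictly positive.*

*(i) $\Gamma_{t,t}=D(\cdot\|\pi_t)$ and $\Gamma_{s,t}\ge D(\cdot\|\pi_s)$. If $s<t$, then $\Gamma_{s,t}\ge\Gamma_{s+1,t}$.*

*(ii) $\Gamma_{s,t}$ is continuously differentiable on the positive orthant, and $\Gamma_{s,t}-2H$ is concave.*

*(iii) If $s<t$, then $\Gamma_{s,t}-\Gamma_{s,t-1}$ and its gradient vanish at $\pi_t$.*

*Proof.* Part (i) holds because $d(x,v)$ increases as $v$ moves away from $x$.

For (ii), $d(\cdot,v)$ and its derivative vanish at $v$, and its second derivative at $x$ is $1/x$. Each coordinate of $\Gamma_{s,t}$ is therefore continuously differentiable, with piecewise second derivative at most $2/x$. Each coordinate of $2H$ has second derivative $2/x$.

For (iii), a term changes only if $\pi_{t,c}$ is a new strict minimum or maximum. In that case the old term is zero near $\pi_{t,c}$, and the new term vanishes there together with its derivative. ∎

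**Lemma 2.** *The increment $\Delta A$ caused by a charge $(s,h,\alpha)$ satisfies*
$$
w^\top\Delta A\le\frac{8h^2}{3\alpha}D(w\|\pi_s)\quad\text{for all }w\in\triangle^M .
$$

*Proof.* We use the inequality $e^{u-u^2/6}\le1+u+u^2/3$ of Delyon (2009). It holds for all real $u$ because $\log(1+u+u^2/3)-u+u^2/6$ vanishes at zero and has derivative $u^3/(9+9u+3u^2)$, which has the sign of $u$.

Put $x=8h^2/(3\alpha)$ and $u_c=2hz_{s,c}/x$, so that $\sum_c\pi_{s,c}u_c=0$. The Gibbs variational inequality gives
$$
\sum_cw_c\Big(u_c-\frac{u_c^2}6\Big)\le D(w\|\pi_s)+\log\sum_c\pi_{s,c}e^{u_c-u_c^2/6}\le D(w\|\pi_s)+\frac13\sum_c\pi_{s,c}u_c^2 .
$$
Multiply by $x$ and use $xu_c^2=\frac32\alpha z_{s,c}^2$. ∎

By (C2), the numbers in (1) always satisfy $0\le\kappa_1\le\dots\le\kappa_t\le\Lambda_t$. We prove by induction that all weights are strictly positive and that, after each forecast and each charge of round $t$,
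$$
\Psi(w):=A^\top w+\tfrac83P(w)-\tfrac{16}3\Lambda_tH(w)\le0\quad\text{on }\triangle^M. \tag{3}
$$
This is trivial initially and while $\Lambda_t=0$, since no charge can then occur.

*Forecasts.* Let $\Lambda_t>0$. Since $H\ge0$ and $\Lambda_t\ge\Lambda_{t-1}$, the induction hypothesis gives $F_t\le0$. The objective $J$ in step 2 is continuous and so has a maximizer. Near $w_c=0$, its only non-Lipschitz term in that coordinate is
$$
-\big(\tfrac{16}3\Lambda_t-\tfrac83\kappa_{t-1}\big)w_c\log w_c,
$$
and the bracket is positive. Moving slightly from a boundary point toward equal weights therefore increases $J$. Hence $\pi_t$ is strictly positive and is a stationary point of $J$ on the simplex.

Appending date $t$, whose load is zero, leaves $\kappa_1,\dots,\kappa_{t-1}$ unchanged and sets $\kappa_t=\Lambda_t$. The new reserve $P^+$ thus satisfies
$$
P^+-P=\sum_{u<t}(\kappa_u-\kappa_{u-1})(\Gamma_{u,t}-\Gamma_{u,t-1})+(\Lambda_t-\kappa_{t-1})D(\cdot\|\pi_t).
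$$
By Lemma 1(iii), this difference and its gradient vanish at $\pi_t$. After step 3,
$$
\Psi(w)=J(w)+\tfrac12\sigma_t^2-\tfrac12(w^\top\hat y_t-p_t)^2+\tfrac83\big(P^+(w)-P(w)\big).
$$
So $\pi_t$ is a stationary point of $\Psi$, and $\Psi(\pi_t)=F_t(\pi_t)\le0$. The coefficients in $P^+$ are nonnegative and sum to $\Lambda_t$, so $\Psi$ is concave by Lemma 1(ii). This proves (3).

*Charges.* With $\Gamma_{t+1,t}=0$, summation by parts gives
$$
P=\sum_{u\le t}\kappa_u(\Gamma_{u,t}-\Gamma_{u+1,t}),
$$
and every difference is nonnegative. A charge $(s,h,\alpha)$ lowers $\kappa_u$ by exactly $h^2/\alpha$ for $u\ge s$ and raises no other $\kappa_u$. Hence $P$ falls by at least $(h^2/\alpha)\Gamma_{s,t}\ge(h^2/\alpha)D(\cdot\|\pi_s)$. By Lemma 2, $\Psi$ does not increase. This completes the induction.

*Regret.* Evaluate (3) at the $c$-th vertex at the end of round $T$. Since $P\ge0$,
$$
A_c\le\tfrac{16}3\Lambda_T\log M\le6k\Lambda_T .
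$$
Let $A_{s,c}$ be the total contribution of target $s$ to $A_c$. If $\Lambda_s>0$, then (C1) gives
$$
A_{s,c}\ge2(y_s-p_s-g_s)z_{s,c}-\tfrac34z_{s,c}^2 .
$$
If $\Lambda_s=0$, the same inequality holds, with $A_{s,c}=0$ and $g_s=y_s-p_s$. Consequently,
$$
(y_s-p_s)^2-(y_s-\hat y_{s,c})^2=2(y_s-p_s)z_{s,c}-z_{s,c}^2\le A_{s,c}+2g_sz_{s,c}-\tfrac14z_{s,c}^2\le A_{s,c}+4g_s^2 .
$$
Sum over $s$ and maximize over $c$. ∎

### A.2 Proof of Theorem 1

*Admissibility.* The acceptance rule keeps $K_{v,j}\le\lambda_{v,j}$. In particular, $b_{s,j}>0$ implies $\lambda_{s,j}>0$, so the shares are well defined. Condition (C1) follows from the definition of $S_s$. Both $\lambda_{t,j}$ and $S_t$ are nondecreasing in $t$.

For (C2), fix $v$ and $j$. Let $s_1<\dots<s_q\le v$ be the targets whose $j$-th release produces a charge pending at $v$. Put $C_i=b_{s_1,j}+\dots+b_{s_i,j}$ and $C_0=0$. The first $i$ of these charges are all pending at $s_i$, so $C_i\le\lambda_{s_i,j}$. Their total load is therefore
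$$
\sum_{i=1}^q\frac{b_{s_i,j}S_{s_i}}{\sqrt{\lambda_{s_i,j}}}\le S_v\sum_{i=1}^q\frac{C_i-C_{i-1}}{\sqrt{C_i}}\le2S_v\sqrt{C_q}\le2S_v\sqrt{\lambda_{v,j}} .
$$
Summing over $j$ gives $2S_v^2=\Lambda_v$, as required.

*Overflow.* We claim that $O_j\le2G_j$ at the end of round $T$. Fix $j$, consider only $j$-th releases, and call a release *clipped* if $b_{s,j}<e_{s,j}^2$. We may assume that there is a first round $t_0\le T$ at whose end $O_j>G_j$. The releases published before round $t_0$ contribute at most $G_j$ to the overflow, and $\lambda_{v,j}>G_j/k$ for all $v>t_0$.

Given $t_{i-1}$, consider the clipped releases whose interval starts after $t_{i-1}$. Choose one with the smallest right endpoint, and call that endpoint $t_i$. Stop when no such release exists, and let $q$ be the number chosen.

Just after the $i$-th chosen release is processed, some date $v_i$ in its interval has $K_{v_i,j}=\lambda_{v_i,j}>G_j/k$. Hence the releases pending at $v_i$ with right endpoint at most $t_i$ have squared surprises totaling more than $G_j/k$. These families are disjoint for different $i$, since their right endpoints lie in $[v_i,t_i]\subseteq[t_{i-1}+1,t_i]$. If $q\ge k$, the set $U=\{v_1,\dots,v_k\}$ would contradict the definition of $G_j$. Thus $q\le k-1$.

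Now take a clipped release with interval $[s,\tau]$ and $\tau\ge t_0$. If $s\le t_0$, the interval contains $t_0$. Otherwise $t_{i-1}<s\le t_i$ for some $i\le q$, and $\tau\ge t_i$ by the choice of $t_i$. Every such interval therefore meets $\{t_0,\dots,t_q\}$, a set of at most $k$ dates. These releases contribute at most $G_j$ to the overflow, which proves the claim.

*Conclusion.* Write $Z=\sum_{j\ge0}\sqrt{G_j}$. The claim gives $\Lambda_T\le4Z^2/k$. Furthermore,
$$
g_s=(y_s-y_s^{\rm last})+\sum_j(e_{s,j}-h_{s,j}),\qquad (e_{s,j}-h_{s,j})^2\le e_{s,j}^2-b_{s,j}.
$$
By the triangle inequality,
$$
\Big(\sum_sg_s^2\Big)^{1/2}\le\sqrt{G_0}+\sum_{j\ge1}\sqrt{O_j}\le\sqrt2\,Z .
$$
Proposition 1 now yields $TR_T\le24Z^2+8Z^2$. ∎

### A.3 Proof of Theorem 2

*Upper bound.* Set $y_{s|s}=p_s$ and $y_{s|T+1}=y_s$. Then $|y_s-y_{s|t}|\le\rho_{s,t}$ for all $t\in[s,T+1]$.

Fix $s$ and let $t_0=s$. As long as $\rho_{s,t_{j-1}}>0$, let $t_j$ be the first $t>t_{j-1}$ with $\rho_{s,t}\le\rho_{s,t_{j-1}}/2$. Use $y_{s|t_j}$ as the $j$-th release, so that $I_{s,j}=[s,t_j-1]$. The surprises sum to $y_s-p_s$, and
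$$
|e_{s,j}|\le\epsilon_{s,j}:=\rho_{s,t_{j-1}}+\rho_{s,t_j}.
$$
If $t_{j-1}\le u<t_j$, then $\sum_{i\ge j}\epsilon_{s,i}\le3\rho_{s,t_{j-1}}\le6\rho_{s,u}$. Hence, for every $\mu$,
$$
\sum_j\epsilon_{s,j}\sqrt{1\wedge\mu(I_{s,j})}=\sum_{u=s}^T\big(\psi_s(u)-\psi_s(u-1)\big)\sum_{j:\,t_j>u}\epsilon_{s,j}\le6N_s(\mu). \tag{4}
$$

Choose thresholds $\bar h_{s,j}\in[0,\epsilon_{s,j}]$ and shares $\alpha_{s,j}>0$ with $\sum_j\alpha_{s,j}\le1$. Run Algorithm 1 with the constant budget
$$
\Lambda=\max_v\sum_{(s,j):\,v\in I_{s,j}}\bar h_{s,j}^2/\alpha_{s,j}.
$$
For each release, charge $e_{s,j}$ truncated to absolute value at most $\bar h_{s,j}$, with share $\alpha_{s,j}$, omitting zero charges. Charges after round $T$ serve only the analysis. These inputs are admissible, and the Cauchy–Schwarz inequality gives $g_s^2\le\sum_j(\epsilon_{s,j}-\bar h_{s,j})^2/\alpha_{s,j}$. By Proposition 1,
$$
TR_T\le6\max_{\mu[1,T]=k}\Xi(\bar h,\alpha;\mu),\qquad
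\Xi=\sum_{s,j}\frac{\bar h_{s,j}^2\,\mu(I_{s,j})+(\epsilon_{s,j}-\bar h_{s,j})^2}{\alpha_{s,j}} .
$$

The minimax theorem of Sion (1958) allows infimum and supremum to be exchanged for a continuous convex–concave function on a product of convex sets, one of which is compact. Here $\Xi$ is jointly convex in $(\bar h,\alpha)$ and affine in $\mu$, and $\mu$ ranges over a compact simplex. For fixed $\mu$, take $\bar h_{s,j}=\epsilon_{s,j}$ if $\mu(I_{s,j})\le1$, and $\bar h_{s,j}=0$ otherwise. Optimizing the shares and applying (4) gives
$$
\inf_{\bar h,\alpha}\Xi\le\sum_s\Big(\sum_j\epsilon_{s,j}\sqrt{1\wedge\mu(I_{s,j})}\Big)^2\le36V(\rho).
$$
Thus $TR_T^*(\rho)\le216V(\rho)$.

*Lower bound.* We use a hypercube prior, as in Assouad's method. Fix $\mu$ with total mass $k$. Let $\theta_1,\dots,\theta_k$ be independent fair signs, and let $X_i(x)=\theta_ix+W_i(x)$, where the $W_i$ are standard Brownian motions independent of each other and of $\theta$. With $\mu[1,0]=0$, define
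$$
\chi_i(t)=2\wedge\max\{0,\mu[1,t]-i+1\},\qquad i(s)=k\wedge\big(\lfloor\mu[1,s-1]\rfloor+1\big).
$$
For $i=i(s)$, we have $\chi_i(s-1)=\mu[1,s-1]-i+1\in[0,1]$. Hence, for $t\ge s$,
$$
\delta_{s,t}:=\chi_i(t)-\chi_i(s-1)\ge1\wedge\mu[s,t].
$$
Let $\xi_{s,t}$ be the sign of $X_i(\chi_i(t))-X_i(\chi_i(s-1))$, with $\operatorname{sign}(0)=0$. Writing $\Phi$ for the standard normal distribution function, set
$$
y_{s|t}=\frac12\sum_{u=s}^{t-1}(\rho_{s,u}-\rho_{s,u+1})\xi_{s,u},\qquad y_s=y_{s|T+1},
$$
$$
\zeta_s=\frac12\sum_{u=s}^T(\rho_{s,u}-\rho_{s,u+1})\big(2\Phi(\sqrt{\delta_{s,u}})-1\big).
$$
Index $2^k$ committees by $\vartheta\in\{-1,1\}^k$, and let committee $\vartheta$ forecast $\vartheta_{i(s)}\zeta_s$. Any remaining committees are duplicates. The data conform to $\rho$, because $|y_s|$ and $\zeta_s$ are at most $\rho_{s,s}/2$, and $|y_s-y_{s|t}|\le\rho_{s,t}/2$. Since $2\Phi(x)-1\ge2x/3$ on $[0,1]$, equation (2) gives $\zeta_s\ge N_s(\mu)/3$.

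Let $\mathcal F_s$ be generated by the rule's private randomness and by the paths of all $X_i$ up to $\chi_i(s-1)$. The forecast $p_s$ is $\mathcal F_s$-measurable, and we may assume that it has finite variance. By independence of Brownian increments, $\mathbb E[y_s\mid\mathcal F_s,\theta]=\theta_{i(s)}\zeta_s$. The expected excess loss over committee $\theta$ in round $s$ is therefore
$$
\mathbb E(p_s-\theta_{i(s)}\zeta_s)^2\ge\zeta_s^2\,\mathbb E\operatorname{Var}(\theta_{i(s)}\mid\mathcal F_s).
$$
A sign that equals one with posterior probability $\eta$ has variance $4\eta(1-\eta)\ge2\min\{\eta,1-\eta\}$. The path $X_{i(s)}$ has been observed for at most one unit of time, so the Bayes error in guessing $\theta_{i(s)}$ is at least $\Phi(-1)$. It follows that
$$
\mathbb E[TR_T]\ge\frac{2\Phi(-1)}9\sum_sN_s(\mu)^2\ge\frac1{30}\sum_sN_s(\mu)^2 .
$$
The worst case over conforming data is at least this average. Maximizing over $\mu$ completes the proof. ∎

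### A.4 Proofs of Corollary 2 and Proposition 2

If $\mu$ has unit mass at a date $u\ge s$, then $N_s(\mu)\ge\rho_{s,u}$ by (2). Placing unit masses on a set $U\subseteq[1,T]$ with $|U|\le k$ shows that
$$
V(\rho)\ge\sum_s\max_{u\in U,\ u\ge s}\rho_{s,u}^2, \tag{5}
$$
where an empty maximum is zero.

For Corollary 2, the upper bound is Theorem 1 with $G_0=0$ and $G_1\le G$. For the lower bound, take $\rho_{s,t}=\beta_s\mathbf 1\{t\le\tau_s\}$. In the construction of Section A.3, $y_{s|t}$ equals zero for $t\le\tau_s$ and equals $y_s$ afterward, so it describes a single announcement. By (5), $V(\rho)\ge G$.

For Proposition 2, replace the first scheduled release of each target that would miss round $T$ by $y_s$, published just after round $T$. Then $G_0=0$, and at most $2+\log_2T$ release numbers occur. Inequality (5) gives $G_1\le4V(\rho)$.

For $j\ge2$, put $m=2^{j-2}$. Then $|e_{s,j}|\le2\rho_{s,s+m}$ and $I_{s,j}\subseteq[s,s+2m-1]$. If $I_{s,j}$ meets $U$, then $[s,s+m]$ meets $U$ or $(U-m)\cap[1,T]$. Applying (5) to both sets gives $G_j\le8V(\rho)$. Theorem 1 finishes the proof. ∎

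### A.5 Proof of Theorem 3

*Upper bound.* Count only the releases available by the forecast of round $T$. Since $|e_{s,1}|\le2r_0$ and $I_{s,1}=\{s\}$, we have $\sqrt{G_1}\le2\sqrt k\,Q$.

For $j\ge2$, put $m=2^{j-2}$. Such releases exist only if $m\le n/2$. Each date lies in at most $2m$ of the intervals $I_{s,j}$, and $|e_{s,j}|\le2r_m$. Hence $G_j\le8kmr_m^2$. By monotonicity,
$$
\sqrt m\,r_m\le2\sum_{m/2<a+1\le m}\frac{r_a}{\sqrt{a+1}} .
$$
These ranges of $a$ are disjoint for $m=1,2,4,\dots$, so $\sum_{j\ge2}\sqrt{G_j}\le4\sqrt{2k}\,Q$.

It remains to bound $G_0$. Let $m_s=\lceil s/k\rceil\wedge(T-s)$. The last figure used for target $s$ has age at least $\lfloor m_s/2\rfloor$, where $p_s$ counts as a figure of age zero. The number $\lfloor m_s/2\rfloor$ lies in $[0,n-1]$ and takes each value for at most $2(k+1)\le4k$ targets. Monotonicity also gives $r_a\sqrt{a+1}\le Q$ for $a<n$. Therefore
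$$
G_0\le4k\sum_{a<n}r_a^2\le4kQ^2 .
$$
By Theorem 1, $TR_T\le32(4+4\sqrt2)^2kQ^2\le3000kQ^2$.

*Lower bound.* Give each date mass $k/T\ge1/n$, so that $\psi_s(s+a)\ge\sqrt{1\wedge((a+1)/n)}$. The second expression in (2) is nondecreasing in each $\psi_s(t)$. With $m=n\wedge(T-s+1)$, we obtain
$$
N_s(\mu)\ge\frac1{\sqrt n}\sum_{a<m}r_a\big(\sqrt{a+1}-\sqrt a\big)\ge\frac{m}{n}\cdot\frac{Q}{2\sqrt n}\ge\frac{T-s+1}{T}\cdot\frac Q{2\sqrt n}.
$$
The middle step uses that the terms of $Q$ are nonincreasing, and the last uses $n\le T$. Squaring and summing gives $V(\rho)\ge TQ^2/(12n)\ge kQ^2/24$, because $n\le2T/k$. Now apply Theorem 2. ∎
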